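# The Limits of Finitely Parameterized Bidding in Two-Sided Markets with Uncertain Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a market in which $N$ capacity-constrained suppliers and $M$ consumers bid before the inelastic part of demand is known. Following Ndrio, Alshehri and Bose, we compare equilibrium welfare with $\alpha$ times the efficient utility less $\beta$ times the efficient cost, in the worst case over concave utilities and convex costs. We assume that no supplier is pivotal and that surplus output can be discarded. With known demand, scalar bids can bring both coefficients arbitrarily close to one. For every bounded demand distribution with no atom at its peak, we determine the infimum of $\beta$ over all regular mechanisms with finitely many real bid parameters and arbitrary payments. Regular means that equilibrium bids and dispatch can be selected continuously, or that the game is compact, continuous and quasiconcave. The infimum is $N$ when total inelastic demand is uniform on an interval, however short. It is $N^M$ when the consumers' minimum demands are independent and uniform, and it is infinite for every infinitely differentiable density. In both uniform cases, one scalar per participant suffices to approach the infimum, with a small positive $\alpha$.

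## 1 Introduction

Electricity markets collect supply curves because an offer must remain useful across demand levels that are unknown when it is made. The curves come from a family with few parameters, which keeps the market simple and restrains strategic behavior. When demand is known, one parameter per participant can describe the efficient allocation. When demand is random, the same few parameters must describe an allocation in every state. This paper asks: *How close to efficiency can a market come if bids have finitely many parameters and are submitted before demand is known?*

Supply function competition under uncertainty goes back to Klemperer and Meyer (1989). The best-known guarantees for parameterized bids, however, concern deterministic markets. Johari and Tsitsiklis (2004) show that proportional allocation retains $3/4$ of the optimal utility. Johari and Tsitsiklis (2011) show that scalar offers raise production cost by a factor of at most $1+1/(N-2)$. Xu et al. (2016) and Lin and Bitar (2017) add capacities and networks. For two-sided markets, Kuleshov and Vetta (2010) obtain a tight welfare ratio of about $0.5887$ when marginal costs are convex. Johari (2004) considers random capacity and demand. To our knowledge, the benchmark there is the best allocation in fixed proportions, which can be far worse than the optimum in each state.

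Ndrio et al. (2020) introduce a two-sided scalar mechanism with capacities and minimum demands. They state a guarantee with separate coefficients on utility and cost, in which the cost coefficient tends to one as spare capacity grows. They leave open both its improvement and the effect of uncertain minimum demand and capacity. We adopt their market and the form of their guarantee, but do not rely on its constants.

We show that under uncertain demand the best cost coefficient of a regular, finitely parameterized mechanism is an explicit function of $N$ and the upper tail of demand. For uniform demand it equals $N$, so it deteriorates as suppliers enter. Lower bounds on message dimension originate in work on exact efficiency (Mount and Reiter 1974, Reichelstein and Reiter 1988), and Nisan and Segal (2006) give such bounds for approximate efficiency with many goods. Our use of continuity to count parameters also has a precedent in nonlinear approximation (DeVore et al. 1989). The new feature here is a sharp barrier to approximation that persists in every finite dimension, in a fixed convex market for one product.

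Section 2 sets up the model. Section 3 shows that the mechanism of Ndrio et al. (2020) has no finite cost coefficient once uncertain peak demand exceeds one supplier's capacity. Section 4 gives the general lower bound, and Section 5 gives matching mechanisms. Section 6 works out examples and Section 7 concludes. The proofs are collected in the Appendix.

*Notation:* We write $z^+=\max\{z,0\}$, and $\mathbb E[X;A]$ for the expectation of $X$ times the indicator of $A$. The probability simplex in $\mathbb R^N$ is $\Sigma$. The indices $i$, $j$ and $r$ denote a consumer, a supplier and an arbitrary participant.

## 2 The Market Model

There are $M\ge1$ consumers and $N\ge2$ suppliers, each with capacity $\kappa_0$. Consumer $i$ must receive a random minimum quantity $d_0^i\ge0$, and obtains utility $U_i(x_i)$ from an additional quantity $x_i\ge0$. Supplier $j$ incurs cost $C_j(s_j)$ for output $s_j$. A *profile* is a list of utilities and costs that satisfies the following.

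**Assumption 1.** Each $U_i$ is continuously differentiable, strictly concave and strictly increasing on $[0,\infty)$, with $U_i(0)=0$. Each $C_j$ is continuously differentiable on $(-\infty,\kappa_0]$, zero on $(-\infty,0]$ and strictly convex on $[0,\kappa_0]$.

Let $Q=\sum_i d_0^i$, and let $\bar Q$ be its essential supremum, the *peak*. Define the *slack* $t=\bar Q-Q$ and
$$\zeta=N\kappa_0-\bar Q,\qquad F(\tau)=\Pr(t\le\tau),\qquad G(\tau)=\mathbb E(\tau-t)^+=\int_0^\tau F(u)\,du .$$
Both $F$ and $G$ are positive for $\tau>0$.

**Assumption 2.** No supplier is pivotal at the peak, that is, $\bar Q<(N-1)\kappa_0$. The peak is not an atom, that is, $F(0)=0$.

In particular, $\bar Q>0$ and $\zeta>\kappa_0$. We say that demand has a *power tail of order* $a>0$ if $F(\tau)/\tau^a$ is bounded and nonincreasing on $(0,\infty)$.

An allocation is feasible at slack $t\in[0,\bar Q]$ if
$$x_i\ge0,\qquad 0\le s_j\le\kappa_0,\qquad \sum_j s_j\ge \bar Q-t+\sum_i x_i. \tag{1}$$
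Thus surplus output may be discarded. A negative supply, which the offers of Ndrio et al. (2020) permit at zero cost, is recorded as zero output. The efficient allocation $(\mathbf x^*(t),\mathbf s^*(t))$ maximizes the welfare $\mathbb S=\sum_iU_i(x_i)-\sum_jC_j(s_j)$ subject to (1). It is unique and discards nothing. Let $U^*(t)$ and $C^*(t)$ be its total utility and total cost.

In a *mechanism with $k$ parameters*, participant $r$ chooses a message $\theta_r$ from a nonempty set $\Theta_r\subseteq\mathbb R^{k_r}$, where $\sum_r k_r=k$. The state is then realized. As measurable functions of the messages $\boldsymbol\theta$ and the state, the market manager chooses payments and a feasible allocation. The rules may depend on the demand distribution, and the state may include the manager's own randomization. Participants maximize expected utility less payment, or expected revenue less cost. Equilibrium means pure Nash equilibrium.

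A mechanism *achieves* $(\alpha,\beta)$, where $\alpha,\beta\ge0$, if every profile has an equilibrium and every equilibrium satisfies
$$\mathbb E\,\mathbb S\ \ge\ \alpha\,\mathbb E\,U^*(t)-\beta\,\mathbb E\,C^*(t). \tag{2}$$
For known demand, Theorem 3 of Ndrio et al. (2020) states (2) with $\alpha=3/4$ and $\beta=\zeta/(\zeta-\kappa_0)$.

## 3 Scalar-Parameterized Bids Under Uncertainty

The bids and offers of Ndrio et al. (2020) are
$$d_0^i+\frac{\theta_i}{p}\qquad\text{and}\qquad \kappa_0-\frac{\theta_j}{p},\qquad \theta_i,\theta_j\ge0. \tag{3}$$
Suppose that the parameters are submitted in advance and that the price $p$ clears the market in each state. As in their paper, the fractions in (3) are zero when $\boldsymbol\theta=0$.

**Theorem 1.** *Suppose Assumptions 1–2 hold and $\bar Q>\kappa_0$. For every $\alpha,\beta\ge0$ there is a profile at which every bid vector of mechanism (3) violates (2).*

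Under (3), suppliers share a fall in demand in proportion to the capacity they withhold. A supplier who is needed at full capacity at the peak withholds nothing. It therefore keeps running in every state, even if it is the most expensive one. The next section shows how much of this loss remains under other bid formats.

## 4 A Lower Bound For Finitely Parameterized Mechanisms

One real number can encode an entire cost function, so counting parameters is meaningful only under some regularity. We give profiles the topology of uniform convergence of marginal utilities and marginal costs on bounded sets. A mechanism is *regular* if it satisfies at least one of the following conditions.

- **(R1)** An equilibrium can be selected as a continuous function of the profile. In each state, the outputs $s_j$ are continuous in $\boldsymbol\theta$ at the selected equilibria.
- **(R2)** The message sets are compact and convex. The allocation in each state and the expected payments are continuous in $\boldsymbol\theta$. At every profile, each payoff is quasiconcave in the participant's own message.

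Condition (R1) asks that small changes in costs and utilities need only small changes in bids. Condition (R2) is the classical hypothesis for existence of an equilibrium (Debreu 1952), and it allows many equilibria. Neither requires a uniform price, budget balance, symmetry or voluntary participation.

Our main tool is a general position argument of the kind used in dimension theory (Hurewicz and Wallman 1941).

**Lemma 1.** *Let $X\subset\mathbb R^k$ be compact and let $\delta>0$. Let $\rho_{\ell j}:X\to\mathbb R$ be continuous for $0\le\ell\le K$ and $1\le j\le N$. There are continuous maps $w_\ell:X\to\Sigma$ whose supports $A_\ell=\{j:w_{\ell j}>0\}$ satisfy, at every point of $X$,*
$$\rho_{\ell j}\le\frac1N\sum_{j'}\rho_{\ell j'}+\delta\quad\text{for all }\ell\text{ and }j\in A_\ell,\qquad\text{and}\qquad \sum_{\ell=0}^K\big(|A_\ell|-1\big)\le k .$$

One can thus point continuously at below-average entries of many lists, and point at just one entry in all but $k$ of them. Now define
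$$\Lambda=\limsup_{\tau\downarrow0}\frac{G(N\tau)}{N\,G(\tau)}. \tag{4}$$
Since $G$ is convex and $G(0)=0$, we have $\Lambda\in[1,\infty]$. For a power tail of order $a$, $G(\tau)$ is asymptotic to a positive multiple of $\tau^{a+1}$, so $\Lambda=N^a$.

**Theorem 2.** *Suppose Assumptions 1–2 hold. Consider a regular mechanism with $k<\infty$ parameters, and let $\alpha,\beta\ge0$.*

*(i) If $\beta<\Lambda$, the mechanism does not achieve $(\alpha,\beta)$.*

*(ii) Suppose that demand has a power tail of order $a$ and that $k\ge N-1$. If, for an integer $K\ge1$,*
$$\beta<\left(\frac{KN}{K+k-N+1}\right)^{a}, \tag{5}$$
*then (2) already fails at equilibria of profiles that are arbitrarily close to having zero utilities and piecewise linear costs with at most $K+2$ pieces. Closeness is uniform over feasible quantities and is measured relative to the expected equilibrium cost.*

To interpret (4), suppose that the last $\tau$ units of one supplier's peak output are expensive. Giving that supplier all the slack costs $G(\tau)$. A manager who cannot identify the supplier can only be sure of giving it a $1/N$ share, which costs $\mathbb E(\tau-t/N)^+=G(N\tau)/N$. Convex costs allow a different supplier to be the expensive one at each of many widely separated scales $\tau$. Lemma 1 and a fixed point argument show that $k$ parameters can protect at most $k$ of these scales.

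The same construction applies when capacity is the uncertain quantity.

**Corollary 1.** *Let $N\ge3$ and let $Q$ be known. Let the common capacity $\kappa_0$ be a bounded random variable with no atom at its essential infimum $\underline\kappa$, where $\underline\kappa<Q<N\underline\kappa$. Impose Assumption 1 up to the largest capacity. Then both conclusions of Theorem 2 hold with $t=\kappa_0-\underline\kappa$ and with $N-1$ in place of $N$, including in (4).*

## 5 Mechanisms That Approach The Bound

We combine two known devices. Bids proportional to a power of the price appear in Johari and Tsitsiklis (2009), and we use a high power to limit market power. Dispatch by base points and fixed participation factors is standard in power systems (Wood and Wollenberg 1996).

Fix $\gamma>N$ and $\mu,\nu\ge0$ with $M\mu+N\nu=1$. Cover $[0,\bar Q]$ by finitely many consecutive *cells* $I_n=[t_n,t_{n+1})$, with $t_0=0$. Each participant submits one number $\theta_r\ge0$ for each cell of positive probability. In cell $I_n$, these numbers define the bids and offers
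$$d^{(n)}+\frac{\theta_i}{p^\gamma}\qquad\text{and}\qquad\kappa_0-\frac{\theta_j}{p^\gamma},\qquad\text{where } d^{(n)}=\frac{\bar Q-t_n}{M}.$$
They clear at $p=(\sum_r\theta_r/Z)^{1/\gamma}$, where $Z=\zeta+t_n$. Put $y_r=\theta_r/p^\gamma$, with $y_r=0$ if all bids vanish. If the realized slack is $t=t_n+u\in I_n$, the allocation is
$$x_i=y_i+\mu u,\qquad s_j=(\kappa_0-y_j-\nu u)^+. \tag{6}$$
Consumer $i$ pays $p(d^{(n)}+y_i)$ and supplier $j$ receives $p(\kappa_0-y_j)$. The allocation satisfies (1), and payments balance in every state. On cells of probability zero, use any fixed feasible allocation and no payments.

The values of the participants in cell $I_n$ are
$$V_i(y)=\mathbb E[U_i(y+\mu u)\mid t\in I_n],\qquad V_j(y)=-\mathbb E[C_j(\kappa_0-y-\nu u)\mid t\in I_n].$$
Set $\alpha_\gamma=1-N/\gamma$ and $\beta_\gamma=\gamma/(\gamma-1)$.

**Lemma 2.** *Suppose Assumption 1 holds and $\zeta>\kappa_0$. Mechanism (6) has a unique equilibrium at every profile and satisfies (R1). In each cell of positive probability, for every $\mathbf y'\ge0$ with $\sum_ry'_r=Z$, the equilibrium satisfies*
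$$\mathbb E[\mathbb S\mid t\in I_n]\ \ge\ \alpha_\gamma\sum_iV_i(y'_i)+\beta_\gamma\sum_jV_j(y'_j). \tag{7}$$

With known demand, one cell therefore achieves $(\alpha_\gamma,\beta_\gamma)$, which tends to $(1,1)$ as $\gamma$ grows. The barrier in Theorem 2 is thus caused by uncertainty. The next result shows that it is exact.

**Theorem 3.** *Suppose Assumptions 1–2 hold.*

*(i) For every $\alpha\in[0,1)$ and $\beta>\Lambda$, some mechanism of the form (6) achieves $(\alpha,\beta)$.*

*(ii) Suppose that demand has a power tail of order $a$, and let $\epsilon\in(0,1)$. With one cell, $\mu=\epsilon/M$ and $\nu=(1-\epsilon)/N$, mechanism (6) achieves*
$$\alpha=\frac{\epsilon\,\alpha_\gamma}{M},\qquad \beta=\frac{\beta_\gamma N^a}{(1-\epsilon)^a}.$$

By Theorems 2 and 3, for each fixed $\alpha\in[0,1)$ the infimum of $\beta$ over regular mechanisms with finitely many parameters is exactly $\Lambda$. For power tails, one scalar per participant approaches this infimum with a small positive $\alpha$. Longer bids can raise $\alpha$ toward one, but no finite number of parameters lowers the infimum.

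## 6 Illustrative Examples

**Uniform demand.** Suppose $Q$ is uniform on an interval, as happens when the consumers share one uniformly distributed minimum demand. This is a power tail of order one, so $\Lambda=N$ regardless of the length of the interval.

Simple costs already force a loss of this order when there are few consumers. Take $N=100$ and $M=1$. By (5) with $k=101$ and $K=1$, every regular scalar mechanism needs $\beta\ge100/3$ on smoothed three-piece costs. To attain $\beta=2$ on smoothed twelve-piece costs, a regular mechanism needs at least $589$ parameters.

**Independent demands.** Suppose the $d_0^i$ are independent and uniform on intervals. Then $F(\tau)/\tau^M$ is proportional to the volume of $\{z\ge0:\sum_i z_i\le1\}\cap\tau^{-1}B$, where $B$ is a box with a corner at the origin. This volume is bounded and nonincreasing in $\tau$, so $\Lambda=N^M$. For the market size simulated by Ndrio et al. (2020), $N=6$ and $M=5$, the threshold is $7776$.

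**Smooth densities.** Suppose $Q$ has a density that is infinitely differentiable on $\mathbb R$. All its derivatives vanish at the peak, so $G(\tau)=o(\tau^q)$ for every $q$. If $\Lambda$ were finite, there would be $b,\tau_0>0$ with $G(\tau_0N^{-n})\ge b^{n}G(\tau_0)$ for all $n$, a contradiction. Hence no regular mechanism with finitely many parameters achieves any finite $\beta$.

## 7 Conclusion

Near-optimal worst-case guarantees for parameterized bids can be destroyed by arbitrarily little uncertainty in demand. Among regular mechanisms with finitely many parameters, the optimal cost coefficient is the tail quantity (4), and scalar bids approach it for power tails.

The profiles behind the lower bound have steep marginal costs near peak output, so better guarantees may hold for narrower cost classes. Our results do not cover mechanisms that fail both regularity conditions or that collect new bids after demand is realized. We also leave open the best utility coefficient for scalar bids, and whether Corollary 1 is tight.

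## A Proof of Theorem 1

**Step 1. Reduction to piecewise linear costs.** Suppose each cost is a finite sum of terms $c\,(s-z)^+$ with $c,z\ge0$, and let $B$ be the sum of all the coefficients $c$. For $\sigma>0$, define the *$\sigma$-smoothing* as follows. Replace each $(s-z)^+$ by $\int_0^{s-z}\min\{v^+/\sigma,1\}\,dv$, add $\sigma(s^+)^2$ to every cost, and put $U_i(x)=\sigma\log(1+x)$.

The result satisfies Assumption 1. At any feasible allocation, the total utility and the absolute change in total cost sum to at most $\xi=\sigma(B+N\kappa_0^2+N\kappa_0)$.

Suppose that, under the piecewise linear costs, a message vector has expected cost at least $Y$. Suppose also that some feasible state-dependent dispatch has expected cost at most $Y'$, where $Y>\beta Y'$. After smoothing, the message vector has $\mathbb E\,\mathbb S\le-Y+\xi$. Moreover, $C^*$ is at most $U^*$ plus the cost of any feasible dispatch, so $\mathbb E\,C^*\le Y'+\xi$. Hence (2) fails for every $\alpha\ge0$ as soon as
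$$(1+\beta)\,\xi<Y-\beta Y'. \tag{8}$$

**Step 2. The costs.** Let $b=(\bar Q-\kappa_0)/(N-1)$, which lies in $(0,\kappa_0)$. Choose $\tau\in(0,\kappa_0)$ with $2\beta F(\tau)<1$, and set
$$C_1(s)=(s-\kappa_0+\tau)^+,\qquad C_j(s)=H(s-b)^+\ \ (j\ge2),\qquad H=\frac{2N}{F(\tau/(4N))}.$$
The dispatch $s_1=(\kappa_0-t)^+$, $s_j=b$ for $j\geq 2$, is feasible. Its expected cost is $Y'=G(\tau)\le\tau F(\tau)$.

**Step 3. Every bid vector is expensive.** Let $\phi=\theta_1/\sum_r\theta_r$, with $\phi=0$ if $\boldsymbol\theta=0$. Under (3), $s_1=(\kappa_0-\phi(\zeta+t))^+$, where $\kappa_0<\zeta+t\le N\kappa_0$.

If $\phi\le\tau/(2N\kappa_0)$, supplier 1 incurs cost at least $\tau/2$ in every state. Otherwise $s_1\le\kappa_0-\tau/(2N)$. Then (1) gives $\sum_{j\ge2}(s_j-b)\ge\tau/(4N)$ whenever $t\le\tau/(4N)$, so the expected cost is again at least $\tau/2$. Step 1 applies with $Y=\tau/2>\beta Y'$. ∎

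## B Proof of Lemma 1

Choose polynomials $f_{\ell j}$ with $\max_X|f_{\ell j}-\rho_{\ell j}|<\delta/4$. Call a family of nonempty sets $A_0,\dots,A_K\subseteq\{1,\dots,N\}$ *large* if $q:=\sum_\ell(|A_\ell|-1)>k$. For each large family, fix $j_\ell\in A_\ell$ and consider the map
$$\big(f_{\ell j}-f_{\ell j_\ell}\big)_{0\le\ell\le K,\ j\in A_\ell\setminus\{j_\ell\}}:\ \mathbb R^k\to\mathbb R^q .$$
It is smooth and $q>k$, so its image has Lebesgue measure zero.

Adding constants to the $f_{\ell j}$ translates this map by a surjective linear function of the constants. For almost every choice of constants, the translated map therefore has no zero. There are finitely many large families. We may thus add small constants so that none of these maps has a zero and the approximation bounds still hold. By compactness, there is $\eta\in(0,\delta/2)$ such that, at every point of $X$, each of these maps has a coordinate of absolute value at least $\eta$.

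Define $w_\ell\in\Sigma$ by normalizing the weights
$$\Big(\eta-f_{\ell j}+\min_{j'}f_{\ell j'}\Big)^+,\qquad j=1,\dots,N.$$
Their sum is at least $\eta$, so $w_\ell$ is continuous. On the support of $w_\ell$, the values $f_{\ell j}$ differ by less than $\eta$. The supports therefore never form a large family. Finally, for $j$ in the support,
$$\rho_{\ell j}\le \min_{j'}f_{\ell j'}+\eta+\frac\delta4\le\frac1N\sum_{j'}\rho_{\ell j'}+\delta .\qquad∎$$

## C Proofs of Theorem 2 and Corollary 1

We build a compact convex family of cost profiles, assign to each message vector a member for which it is expensive, and then find a message vector that is an equilibrium of its assigned member.

**Step 1. A family of costs.** Fix an integer $K\ge1$ and numbers $L,\epsilon,H>0$, all specified in Step 4. Let $b=\bar Q/N\in(0,\kappa_0)$. Choose scales $\tau_K>\dots>\tau_1>0$, from the largest down, such that
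$$\sum_\ell\tau_\ell<\frac b2,\qquad T_\ell:=\sum_{n<\ell}\tau_n\le\epsilon\,G(\tau_\ell).$$
The scales can be taken from any set of positive numbers that accumulates at zero. Next choose $\delta>0$ so small that $\Delta=3N^2\delta$ satisfies
$$\Delta<\min\{b/2,\ \kappa_0-b\},\qquad N(\delta+\Delta)\le\epsilon\,G(\tau_1).$$

For $w=(w_0,\dots,w_K)\in\Sigma^{K+1}$, put $b_j=b-\Delta(w_{0j}-1/N)$. Then $\sum_jb_j=\bar Q$ and $b/2<b_j<\kappa_0$. Define
$$C_j^w(s)=H(s-b_j)^++\sum_{\ell=1}^K\frac{(s-b_j+w_{\ell j}\tau_\ell)^+}{G(\tau_\ell)}. \tag{9}$$
Each cost has at most $K+2$ linear pieces, and all its kinks are at positive outputs. By the *cost at scale $\ell$* we mean the sum over $j$ of the terms with index $\ell$.

**Step 2. A cheap dispatch.** Put $u_\ell=\min\{\tau_\ell,(t-T_\ell)^+\}$ and $s_j=b_j-\sum_{\ell\ge1}w_{\ell j}u_\ell$. We have $\sum_\ell u_\ell\le t$ and $0<s_j\le b_j$. So this dispatch is feasible with $\mathbf x=0$, and the first term of (9) vanishes.

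The cost at scale $\ell$ is at most $(\tau_\ell-u_\ell)/G(\tau_\ell)$, and $\tau_\ell-u_\ell\le(\tau_\ell-t)^++T_\ell$. For every $w$, the expected total cost is therefore at most
$$Y'=K(1+\epsilon).$$

**Step 3. Assigning costs to messages.** Let $X$ be a compact set of message vectors on which the outputs are continuous in every state. Define
$$\rho_{0j}=\mathbb E[b-s_j\mid t\le\delta],\qquad \rho_{\ell j}=\mathbb E[b-s_j;\ t\le L\tau_\ell]\quad(\ell\ge1).$$
These functions are continuous on $X$ by bounded convergence. Write $m(u)=\mathbb E[t;\,t\le u]=uF(u)-G(u)$. Feasibility gives $\sum_j(b-s_j)\le t$, so
$$\sum_j\rho_{0j}\le\delta,\qquad \sum_j\rho_{\ell j}\le m(L\tau_\ell).$$

Let $W:X\to\Sigma^{K+1}$ be the map given by Lemma 1. Fix $\boldsymbol\theta\in X$, and evaluate its dispatch under (9) with $w=W(\boldsymbol\theta)$.

Suppose first that $|A_0|<N$. Some $j$ has $w_{0j}\ge1/(N-1)$, and hence $b-b_j\ge3\delta$. Since $\rho_{0j}\le2\delta$, we obtain $\mathbb E[s_j-b_j\mid t\le\delta]\ge\delta$. The expected cost is then at least $H\delta F(\delta)$.

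Suppose instead that $|A_0|=N$. Lemma 1 gives
$$\sum_{\ell=1}^K|A_\ell|\le K+k-N+1. \tag{10}$$
For $\ell\ge1$,
$$\sum_j(s_j-b_j+w_{\ell j}\tau_\ell)^+\ \ge\ \tau_\ell-\sum_{j\in A_\ell}(b-s_j)-N\Delta .$$
Integrate this over $\{t\le L\tau_\ell\}$, and use nonnegativity of the left side elsewhere. For $j\in A_\ell$ we have $\rho_{\ell j}\le m(L\tau_\ell)/N+\delta$. The expected cost at scale $\ell$ is therefore at least
$$\frac{\tau_\ell F(L\tau_\ell)-|A_\ell|\,m(L\tau_\ell)/N}{G(\tau_\ell)}-\epsilon. \tag{11}$$

**Step 4. Choosing the constants.** For part (i), take $L=N$ and fix $\beta'\in(\beta,\Lambda)$. Choose $K>k$ and $\epsilon$ so that
$$Y:=(K-k)(\beta'-\epsilon)>\beta Y'.$$
Take the scales from the set where $G(N\tau)\ge\beta'NG(\tau)$. When (10) holds, at least $K-k$ scales have $|A_\ell|=1$. At each of them the numerator in (11) equals $G(N\tau_\ell)/N$. The other scales have nonnegative cost, so the expected cost is at least $Y$.

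For part (ii), take the given $K$ and $L=KN/(K+k-N+1)$. By (5), we can choose $\epsilon$ so that
$$Y:=K(L^a-2\epsilon)>\beta Y'.$$
The power tail gives $F(\tau)\sim c_0\tau^a$ as $\tau\downarrow0$, with $c_0>0$. Consequently,
$$\frac{\tau F(L\tau)}{G(\tau)}\to(a+1)L^a,\qquad \frac{m(L\tau)}{G(\tau)}\to aL^{a+1}.$$
Take all scales so small that (11) is at least $(a+1)L^a-aL^{a+1}|A_\ell|/N-2\epsilon$ for every value of $|A_\ell|\le N$. The right side of (10) equals $KN/L$. Summing over $\ell$ shows that the expected cost is at least $Y$ whenever (10) holds.

In both parts, set $H=Y/(\delta F(\delta))$, which covers the case $|A_0|<N$. Every $\boldsymbol\theta\in X$ now has expected cost at least $Y$ under the costs $C^{W(\boldsymbol\theta)}$.

Finally, choose any $\sigma>0$ satisfying (8), and let $e(w)$ be the $\sigma$-smoothing of (9). One $\sigma$ works for all $w$, because the coefficients in (9) do not depend on $w$. The map $w\mapsto e(w)$ is continuous. None of the choices in this step depends on $X$.

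**Step 5. The fixed point.** Under (R1), let $\boldsymbol\theta(w)$ be the selected equilibrium of $e(w)$. Apply Step 3 to the compact set $X=\boldsymbol\theta(\Sigma^{K+1})$. By Brouwer's theorem, the continuous map $w\mapsto W(\boldsymbol\theta(w))$ has a fixed point.

Under (R2), apply Step 3 to $X=\prod_r\Theta_r$. Map each $\boldsymbol\theta$ to the product of the participants' sets of best responses to $\boldsymbol\theta$ at the profile $e(W(\boldsymbol\theta))$. Payoffs are jointly continuous in the messages and $w$, by bounded convergence, and they are quasiconcave in the own message. This correspondence therefore has a closed graph and nonempty convex values. By Kakutani's theorem, it has a fixed point.

In either case, some $\boldsymbol\theta\in X$ is an equilibrium of $e(W(\boldsymbol\theta))$. It violates (2), by Step 1 of Appendix A. Since $\sigma$ can be arbitrarily small while $Y>0$ stays fixed, the closeness claim in part (ii) also follows. ∎

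**Proof of Corollary 1.** Give supplier $N$ zero cost before smoothing. Apply the construction to the other $N-1$ suppliers, with $b=(Q-\underline\kappa)/(N-1)\in(0,\underline\kappa)$ and with $\underline\kappa$ as the capacity in Step 1. Every feasible allocation satisfies $\sum_{j<N}(b-s_j)\le t$, as Step 3 requires. The dispatch of Step 2 is feasible when supplier $N$ runs at its realized capacity. In the smoothing error $\xi$, use the largest capacity. The remaining steps are unchanged. ∎

## D Proof of Lemma 2

Payoffs are sums over cells with separate messages, so it suffices to treat one cell. Put $o_i=d^{(n)}$ and $o_j=-\kappa_0$. The payoff of participant $r$ is $V_r(y_r)-p(y_r+o_r)$, and $0<Z+o_r\le N\kappa_0$.

Each $V_r$ is concave and continuously differentiable. For consumers, $V_i\ge0$ and $V_i'>0$. For suppliers, $V_j\le0$ and $V_j'(y)=0$ for $y\ge\kappa_0$. Also $V_j'(0)>0$, because $\nu u\le\bar Q/N<\kappa_0$.

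**Step 1. Equilibrium conditions.** If all bids vanish, a consumer can gain $V_i(Z)-V_i(0)>0$ for an arbitrarily small payment. If exactly one bid is positive, halving it keeps $y_r=Z$ and lowers the payment $p(Z+o_r)$. Every equilibrium thus has at least two positive bids.

When the other bids sum to $R>0$, participant $r$ effectively chooses $y\in[0,Z)$ at the price $p=(R/(Z-y))^{1/\gamma}$. The derivative of its payment with respect to $y$ is $p\,g_r(y)$, where
$$g_r(y)=1+\frac{y+o_r}{\gamma(Z-y)}=1-\frac1\gamma+\frac{Z+o_r}{\gamma(Z-y)}.$$
Both $p$ and $g_r$ are positive and strictly increasing in $y$, so the payoff is strictly concave in $y$. Equilibria therefore correspond exactly to pairs $(p,\mathbf y)$ with $p>0$, $0\le y_r<Z$, $\sum_ry_r=Z$ and
$$V_r'(y_r)\le p\,g_r(y_r),\quad\text{with equality if }y_r>0. \tag{12}$$

**Step 2. Existence, uniqueness and continuity.** For fixed $p>0$, the function $V_r'-pg_r$ is continuous and strictly decreasing, and it tends to $-\infty$ at $Z$. So (12) has a unique solution $y_r(p)$. This solution is continuous and nonincreasing in $p$, strictly decreasing where positive, and zero for large $p$.

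As $p\downarrow0$, each consumer's $y_i(p)$ tends to $Z$ and each supplier's $y_j(p)$ has a positive limit. Hence exactly one $p$ solves $\sum_ry_r(p)=Z$.

By strict monotonicity, first each $y_r(p)$ and then this root depend continuously on the profile. So do the bids $\theta_r=p^\gamma y_r$. The outputs in (6) are continuous wherever the bids are not all zero. This proves (R1).

**Step 3. The welfare inequality.** We linearize at the equilibrium, in the manner of Johari and Tsitsiklis (2004, 2011). Drop the participant's index and write $g=g_r(y_r)$. Concavity, (12) and $y'\ge0$ give
$$V(y)-V(y')\ge p\,g\,(y-y'). \tag{13}$$

For a consumer, concavity and (12) also give $V(y)\ge pgy$. Therefore
$$V(y)-\alpha_\gamma V(y')\ge pg\,(y-\alpha_\gamma y')\ge p\,(y-y').$$
The last inequality is affine in $y'\in[0,Z]$, so we check its endpoints. It holds at $y'=0$ because $g\ge1$. At $y'=Z$ it is equivalent to $gNZ\ge y+o_i$, which holds because $NZ>N\kappa_0\ge y+o_i$.

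For a supplier, (12) forces $y<\kappa_0$, and so $1/\beta_\gamma\le g\le1$. Since $V\le0$, the quantity $V(y)-\beta_\gamma V(y')$ is at least $V(y)-V(y')$, and also at least $\beta_\gamma(V(y)-V(y'))$. Apply (13) to the first bound if $y<y'$ and to the second otherwise. In both cases,
$$V(y)-\beta_\gamma V(y')\ge p\,(y-y').$$

Summing over participants and using $\sum_r(y_r-y'_r)=0$ gives (7). ∎

## E Proof of Theorem 3

**Step 1. Monotonicity.** At the efficient allocation, each $x_i^*$ is a nonincreasing function of the multiplier of the balance constraint, and each $s_j^*$ is a nondecreasing one. When the slack grows by $u$, all the $x_i^*$ and $-s_j^*$ thus move in the same direction, by a total of $u$. Each $x_i^*$ rises, and each $s_j^*$ falls, by an amount in $[0,u]$. In particular, $C^*$ is continuous and nonincreasing.

For $t\in[-\zeta,\bar Q]$, let $c(t)$ be the least cost of producing $\bar Q-t$, attained at $\hat{\mathbf s}(t)$. The same argument gives $\hat s_j(t)-u\le\hat s_j(t+u)$. The function $c$ is convex and nonincreasing, with $c(\bar Q)=0$ and $c\le C^*$ on $[0,\bar Q]$.

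**Step 2. Proof of part (ii).** Apply (7) with $y_i'=x_i^*(0)$ and $y_j'=\kappa_0-s_j^*(0)$. By concavity and Step 1,
$$V_i(y_i')\ge\mu\,\mathbb E\,U_i(x_i^*(0)+t)\ge\mu\,\mathbb E\,U_i(x_i^*(t)),\qquad -\sum_jV_j(y_j')\le\mathbb E\,C^*(\nu t).$$
Every nonempty superlevel set $\{C^*\ge z\}$ is an interval $[0,\tau]$, and the power tail gives $F(\tau/\nu)\le\nu^{-a}F(\tau)$. Integrating over $z>0$ yields $\mathbb E\,C^*(\nu t)\le\nu^{-a}\mathbb E\,C^*(t)$. This proves (ii).

**Step 3. The cost of inelastic demand in part (i).** Choose $\Lambda'>\Lambda$, $\epsilon\in(0,1/2)$ and $\gamma>N$ such that
$$(1-2\epsilon)\alpha_\gamma\ge\alpha,\qquad (\Lambda'+\epsilon)\beta_\gamma\le\beta .$$
Choose $\eta>0$ with $F(\eta)\le\epsilon$. Take $\mu=0$, $\nu=1/N$ and $t_n=nh$, where $h$ is small and $\eta/h$ is an integer. For $t\in I_n$, put $\psi(t)=t_n+(t-t_n)/N$. Then
$$\max\{t/N,\ t-h\}\le\psi(t)\le t.$$

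By (4), there is $\tau_0>0$ such that, for $0<\tau\le\tau_0$,
$$\mathbb E(\tau-\psi(t))^+\le G(N\tau)/N\le\Lambda'G(\tau).$$
For $\tau>\tau_0$, the left side is at most $G(\tau)+h$. This is at most $\Lambda'G(\tau)$ once $h\le(\Lambda'-1)G(\tau_0)$.

On $[0,\bar Q]$, the convex nonincreasing function $c$ is an integral of the functions $(\tau-t)^+$ against a nonnegative measure. Therefore
$$\mathbb E\,c(\psi(t))\le\Lambda'\,\mathbb E\,c(t). \tag{14}$$

**Step 4. The gains from flexible demand.** Let $\Phi(t)$ be the maximum of $\alpha_\gamma\sum_iU_i-\beta_\gamma\sum_jC_j$ subject to (1). It is concave and nondecreasing. We can write $\Phi=\Gamma-\beta_\gamma c$, where
$$\Gamma(t)=\max_{\mathbf x\ge0,\ \sum_i x_i\le\zeta+t}\Big\{\alpha_\gamma\sum_iU_i(x_i)-\beta_\gamma\Big[c\Big(t-\sum_ix_i\Big)-c(t)\Big]\Big\}.$$
The function $\Gamma$ is nonnegative, and it is nondecreasing because $c$ is convex.

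Apply (7) in cell $I_n$ twice. First use $y_i'=0$ and $y_j'=\kappa_0-\hat s_j(t_n)$, together with Step 1. Then use the allocation that attains $\Phi(t_n)$, which discards nothing. This gives
$$\mathbb E[\mathbb S\mid t\in I_n]\ge-\beta_\gamma\,\mathbb E[c(\psi(t))\mid t\in I_n],\qquad \mathbb E[\mathbb S\mid t\in I_n]\ge\Phi(t_n). \tag{15}$$

If $t\in I_n$ and $t_n\ge\eta$, concavity and monotonicity give
$$\Phi(t)-\Phi(t_n)\le\frac{2h}{\eta}\big[\Phi(\eta)-\Phi(\eta/2)\big]\le\frac{2h}{\eta}\big[\Gamma(\eta)+\beta_\gamma c(\eta/2)\big]\le\frac{2h}{\eta}\left[\frac{\mathbb E\,\Gamma}{1-\epsilon}+\frac{\beta_\gamma\,\mathbb E\,c}{F(\eta/2)}\right].$$
For $h$ small enough, independently of the profile, this is at most $\epsilon(\mathbb E\,\Gamma+\beta_\gamma\mathbb E\,c)$.

**Step 5. Summing over cells.** Use the first bound in (15) for cells below $\eta$ and the second for the rest. Monotonicity gives $c(t)\le c(\psi(t))$ and $\mathbb E[\Gamma;\,t\ge\eta]\ge(1-\epsilon)\mathbb E\,\Gamma$. Together with (14), these yield
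$$\mathbb E\,\mathbb S\ \ge\ (1-2\epsilon)\,\mathbb E\,\Gamma-(\Lambda'+\epsilon)\beta_\gamma\,\mathbb E\,c .$$
Finally, $\Gamma\ge\alpha_\gamma U^*-\beta_\gamma(C^*-c)$, where $C^*-c\ge0$, and $1-2\epsilon\le\Lambda'+\epsilon$. Hence
$$\mathbb E\,\mathbb S\ \ge\ (1-2\epsilon)\alpha_\gamma\,\mathbb E\,U^*-(\Lambda'+\epsilon)\beta_\gamma\,\mathbb E\,C^*\ \ge\ \alpha\,\mathbb E\,U^*-\beta\,\mathbb E\,C^*. \qquad ∎$$
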